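\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{A Carson Rule for Exact Attitude Estimation and Control under Vibration and Gyro Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Complementary filters trust the vector sensors at low frequency and the gyro at high frequency. This paper asks when that information determines the attitude exactly. The angular velocity is arbitrary, of norm at most $\Omega$. The vector measurements carry a bounded vibration of unknown amplitude and waveform, with no body-frame frequency below $\nu$. The gyro carries an unknown drift of amplitude at most $B$, with no frequency above $\mu$. For two vector sensors and a slow, small drift ($2\mu\le\Omega$, $0<5B^2\le\mu\Omega$), a causal, robust and globally exponentially convergent estimator of attitude and drift exists if and only if $\nu>\Omega+\mu$. With three independent vector sensors, this condition is sufficient for all $\mu$ and $B$, and necessary for a constant bias. The estimator is an infinite-dimensional moving-horizon rule. An explicit two-sided iteration of linear complementary filters is also exact when $\nu$ exceeds a fixed multiple of $\Omega+\mu$. Finally, the causal estimator yields exponential tracking from every initial attitude, given a known inertia, no further noise, an initial rate at most $\Omega$ and a reference with bounded acceleration and maximal rate below $\Omega-2B$.
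\end{abstract}

\section{Introduction}

Attitude feedback on a small vehicle relies on a rate gyro and a few vector sensors, typically an accelerometer and a magnetometer. The gyro drifts, and the vector measurements are corrupted by vibration. The usual remedy is complementary filtering \cite{Higgins}, which takes the low frequencies from the vector sensors and the high frequencies from the gyro. For a scalar integrator this principle is exact: if the two errors occupy separated frequency bands, a suitable pair of two-sided filters removes both. For rotations, the kinematics multiplies the attitude by the angular velocity, and this product carries each error into the band of the other.

Nonlinear complementary filters on $SO(3)$ were developed in \cite{Mahony}. Global convergence with a constant gyro bias can be obtained by filtering the measured vectors in $\R^3$ \cite{Batista,Martin}. Benziane, El Hadri, Seba, Benallegue and Chitour \cite{Benziane} proposed globally convergent direct and passive filters of arbitrary order, followed by the TRIAD algorithm \cite{Shuster}, and used filtered vectors in a tracking law to cope with vibration. Zlotnik and Forbes \cite{Zlotnik} inserted a strictly positive real system in a Lie group observer and rejected harmonic gyro errors of known frequencies, with local stability. Recent work treats scalar measurements with a constant bias \cite{Melis}. In all these convergence theorems, the attitude sensors are exact and the gyro error comes from a known finite-dimensional model. Other errors are handled by bounds on the remaining estimation error \cite{Berkane} or by experiment \cite{Laidig}. We know of no result that says when complementary spectra determine a rotation exactly.

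That question underlies the high-order designs of \cite{Benziane}, which are our starting point. Let $\Omega$ bound the rotation rate, let $\mu$ be the highest frequency of the drift and let $\nu$ be the lowest frequency of the vibration. The linear theory suggests the condition $\nu>\mu$. For two vector sensors and a slow, small drift, we prove that the correct condition is
\[
\nu>\Omega+\mu .
\]
The right-hand side is a peak frequency deviation plus a modulation bandwidth, as in Carson's approximate rule for the one-sided bandwidth of a frequency-modulated signal \cite{Carson}. Here it is an exact threshold. The motion itself need not be band-limited, so the true signal and the vibration may overlap at every frequency above $\nu$.

The main step is a pointwise inequality on pairs of motions. Informally, it says that if two angular velocities differ by a drift, then the difference of the corresponding body-frame vectors has root-mean-square frequency at most $\Omega+\mu$, however far apart the attitudes are. That difference therefore cannot be a vibration. The other ingredients have classical sources. Exact recovery after a nonlinear distortion and a low-pass filter goes back to Landau and Miranker \cite{Landau}, and bounded high-pass signals were studied by Logan \cite{Logan}. Our passage to causal estimates uses the harmonic-measure argument of the gap theorems of Levinson and Beurling \cite{Koosis}. Selecting a trajectory consistent with a data window is the idea of set-membership and moving-horizon estimation \cite{Schweppe,Rao}.

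The first contribution is Theorem~\ref{thm:main}. It gives the threshold above for two sensors, a sufficient condition for slow drifts of any amplitude, and the exact threshold $\nu>\Omega$ for three sensors with a constant bias. The estimator that attains these thresholds is causal, but it is not a finite-dimensional filter. The second contribution is an explicit two-sided iteration of linear complementary filters, which is exact when the condition holds with a fixed margin (Proposition~\ref{prop:iter}). The third is a tracking law for known inertia and sufficiently slow references, under which vibration and drift disappear exponentially from the attitude and from the torque (Theorem~\ref{thm:control}).

\section{Preliminaries}

\subsection{Mathematical background and notation}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for the Frobenius product, $\|\cdot\|$ for the $L^2(\R)$ norm and $\|\cdot\|_\infty$ for the supremum norm. The imaginary unit is $\jj$, the canonical basis of $\R^3$ is $e_1,e_2,e_3$, and $S(x)y=x\times y$. The rotations by $\theta$ about $e_1$ and $e_3$ are $R_x(\theta)$ and $R_z(\theta)$. Quaternions multiply by
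\[
(p_0,p)\odot(q_0,q)=(p_0q_0-p^Tq,\;p_0q+q_0p+p\times q),
\]
and the unit quaternion $(q_0,q)$ represents the rotation $I_3+2q_0S(q)+2S(q)^2$.

The spectrum of a function on $\R$ is the support of its distributional Fourier transform. For $\mu\ge0$ and $\nu>0$, define the classes of scalar or vector signals
\[
\mathcal L_\mu=\{f\in L^\infty:\ \operatorname{spec}f\subset[-\mu,\mu]\},\qquad
\mathcal H_\nu=\{f\in L^\infty:\ \operatorname{spec}f\cap(-\nu,\nu)=\emptyset\}.
\]
The class $\mathcal L_0$ consists of the constants. If $f$ is bounded and $\chi\in L^2$ has spectrum in $[-\sigma,\sigma]$, then $\chi f\in L^2$ has spectrum in $\operatorname{spec}f+[-\sigma,\sigma]$. We also need a continuation property, proved in the Appendix.

\begin{lem}\label{lem:cont}
For $\mu\ge0$ and $a>0$ there is $\vartheta\in(0,1)$ with the following property. Let $L>0$, and let $f\in\mathcal L_\mu$ be scalar, with $\|f\|_\infty\le1$ and $|f(-t)|\le e^{-at}$ for $0\le t\le L$. Then $|f|\le e^{-a\vartheta L/2}$ on $[-L,\vartheta L]$.
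\end{lem}

\subsection{Kinematics, sensors and assumptions}

A \emph{motion} is a Lipschitz curve $R(t)\in SO(3)$. It satisfies
\begin{equation}\label{eq:kin}
\dot R=RS(\omega),\qquad \dot Q=\tfrac12Q\odot(0,\omega),\qquad \dot b_i=-\omega\times b_i ,
\end{equation}
where $Q$ is a continuous quaternion lift of $R$ and $b_i=R^Te_i$. With $m\in\{2,3\}$ vector sensors, the measurements are
\begin{equation}\label{eq:meas}
\omega_m=\omega+\eta+\xi_0,\qquad y_i=b_i+v_i+\xi_i,\quad i=1,\dots,m .
\end{equation}
Here $\eta$ is the gyro drift, $v=(v_1,\dots,v_m)$ is the vibration, and $\xi$ is a residual noise without spectral structure.

Taking the $e_i$ as reference vectors is no restriction. Any $m$ linearly independent reference vectors reduce to this case by a choice of inertial frame and an invertible constant linear combination of the measurements. This preserves $\mathcal H_\nu$ and changes amplitudes by constant factors.

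The numbers $\Omega,\nu>0$ and $\mu,B,\varepsilon\ge0$ below are known.

\begin{assumption}\label{as:1}
The angular velocity is measurable and $|\omega|\le\Omega$.
\end{assumption}

\begin{assumption}\label{as:2}
The vibration belongs to $\mathcal H_\nu$. The drift belongs to $\mathcal L_\mu$ and $\|\eta\|_\infty\le B$.
\end{assumption}

\begin{assumption}\label{as:3}
The residual noise satisfies $|\xi_i|\le\varepsilon$ for $i=0,\dots,m$, and the total gyro error satisfies $|\eta+\xi_0|\le B$.
\end{assumption}

A \emph{scenario} on an interval is a tuple $(R,\eta,v,\xi)$ satisfying these assumptions, with $R,\xi$ defined on the interval and $\eta,v$ defined on $\R$. No bound on $\|v\|_\infty$ is known. We put
\[
N=\Omega+\mu .
\]
Unless otherwise stated, $C$ denotes a constant that depends only on $(\Omega,\mu,\nu,B)$ and may change from line to line.

\subsection{The exact complementary filtering problem}

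Let $H_1,H_2$ be linear filters with $H_1(s)+sH_2(s)=1$. Without bias adaptation, the direct filter of \cite{Benziane} is $\hat b_i=H_1y_i-H_2(\omega_m\times y_i)$. For $\varepsilon=0$ its error is
\[
\hat b_i-b_i=H_1v_i-H_2(\omega_m\times v_i+\eta\times b_i).
\]
An ideal low-pass filter $H_1$ removes the first term. It does not remove the second, because the products can contain all frequencies. We therefore allow any \emph{causal estimator}, that is, any rule that assigns $(\hat R(t),\hat\eta(t))$ to the measurements on $[0,t]$.

\begin{defn}\label{def:rec}
The system is \emph{reconstructible} if there are $C,\alpha>0$ such that, for each $\varepsilon\ge0$, some causal estimator satisfies
\begin{equation}\label{eq:rec}
|\hat R(t)-R(t)|+|\hat\eta(t)-\eta(t)|\le C\,(1+\|v\|_\infty)\,(e^{-\alpha t}+\varepsilon^\alpha)
\end{equation}
for all $t\ge0$ and all scenarios on $[0,\infty)$.
\end{defn}

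For $\varepsilon=0$, this is global exponential convergence to the true attitude and drift, although both sensor errors persist. The first problem is to decide when the system is reconstructible. The second is to track a reference attitude with the same sensors.

\section{Design of Exact Estimators with Gyro-Drift Estimation}

We treat three cases, each with its own frequency $\Lambda$:
\begin{itemize}
\item[(C1)] $m=2$, $2\mu\le\Omega$ and $0<5B^2\le\mu\Omega$, with $\Lambda=N$;
\item[(C2)] $m=2$, $2\mu\le\Omega$ and $B$ arbitrary, with $\Lambda^2=N^2+2\min(B,\Omega)^2$;
\item[(C3)] $m=3$ and $\mu,B$ arbitrary, with $\Lambda=N$.
\end{itemize}

\subsection{A frequency bound for the difference of two motions}

For two motions $R,R'$, define
\[
\delta=\omega'-\omega,\qquad \Delta_i=b_i'-b_i,\qquad \Delta=(\Delta_1,\dots,\Delta_m).
\]
Call the pair \emph{admissible} if $|\omega|,|\omega'|\le\Omega$ and $|\delta|\le2B$. From \eqref{eq:kin}, $\dot\Delta_i=-\omega\times\Delta_i-\delta\times b_i'$. Since $(m-1)|\delta|^2\le\sum_{i\le m}|\delta\times b_i'|^2\le2|\delta|^2$, an admissible pair satisfies, almost everywhere,
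\begin{equation}\label{eq:basic}
\sqrt{m-1}\,|\delta|\le|\dot\Delta|+\Omega|\Delta|,\qquad \tfrac{d}{dt}|\Delta|\le\sqrt2\,|\delta| .
\end{equation}
Also $|R'-R|\le C|\Delta|$, because $b_3=b_1\times b_2$.

\begin{prop}\label{prop:diss}
In each of the cases (C1)--(C3) there is a constant $\lambda>0$ with the following property. For every admissible pair there is a Lipschitz function $G(t)\in\R^3$ such that, almost everywhere, $|G|\le C|\Delta|$, $|\dot G|\le C(|\Delta|+|\dot\Delta|)$ and
\begin{equation}\label{eq:diss}
|\dot\Delta|^2+\frac\mu2\Big(\lambda|\delta|^2+\frac{|G|^2}{\lambda}\Big)\le\Lambda^2|\Delta|^2+\delta^T\dot G .
\end{equation}
\end{prop}

To see the purpose of \eqref{eq:diss}, suppose that all signals are periodic and $\delta\in\mathcal L_\mu$. By Parseval's identity, the mean of $\delta^T\dot G$ is at most the mean of the second term on the left. The mean of $|\dot\Delta|^2$ is then at most $\Lambda^2$ times the mean of $|\Delta|^2$.

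\begin{proof}
\emph{Three sensors.} Put $Y=R^T$, $Y'=R'^T$, $A=S(\omega)$ and $A'=S(\omega')$, so that $\Delta=Y'-Y$. The matrix $P=-A^2-A'^2$ satisfies $0\le P\le2\Omega^2I_3$. Let
\[
X=\sum_ib_i'\times b_i=\sum_i\Delta_i\times b_i .
\]
Then $|X|\le\sqrt2|\Delta|$ and $|\dot X|\le C(|\Delta|+|\dot\Delta|)$. For every fixed vector $x$ we have $x^TX=\langle S(x)Y',Y\rangle$. Differentiating and then setting $x=\delta$ gives
\[
\delta^T\dot X=\big\langle(AS(\delta)-S(\delta)A')Y',Y\big\rangle=\langle(2AA'+P)Y',Y\rangle .
\]
On the other hand, $|\dot\Delta|^2=|A'Y'-AY|^2=\tr P+2\langle AA'Y',Y\rangle$. Hence
\begin{equation}\label{eq:three}
|\dot\Delta|^2-\delta^T\dot X=\tr P-\langle PY',Y\rangle=\tfrac12\langle P\Delta,\Delta\rangle\le\Omega^2|\Delta|^2 .
\end{equation}
Take $k=2N/(N+\Omega)$, $G=kX$ and $\lambda=k^2/N$. By \eqref{eq:basic} and the Cauchy--Schwarz inequality, $2|\delta|^2\le(N+\Omega)(|\dot\Delta|^2/N+\Omega|\Delta|^2)$. Therefore
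\[
\frac{\mu\lambda}2|\delta|^2\le(k-1)\big(|\dot\Delta|^2+N\Omega|\Delta|^2\big),\qquad \frac\mu{2\lambda}|G|^2\le\mu N|\Delta|^2 .
\]
Add these two inequalities to $k$ times \eqref{eq:three}. Since $k\Omega^2+(k-1)N\Omega+\mu N=N^2$, this gives \eqref{eq:diss}.

\emph{Two sensors: choice of $G$.} Put
\[
w=\tfrac12(\omega+\omega'),\quad d=\tfrac12\delta,\quad h=\tfrac12\Delta,\quad \bar b_i=\tfrac12(b_i+b_i'),\quad \beta=\frac\Omega N,\quad \gamma=\frac\mu N .
\]
Then $\beta+\gamma=1$, $\gamma\le1/3$, $|d|\le B$ and $W:=|w|^2+|d|^2\le\Omega^2$. Define two unit quaternions by
\[
(c,q)=Q^{-1}\odot Q',\qquad (-p,g)=Q^{-1}\odot(0,e_3)\odot Q'=(0,b_3)\odot(c,q),
\]
so that $p=b_3^Tq$ and $g=cb_3+b_3\times q$. By \eqref{eq:kin},
\begin{equation}\label{eq:odes}
\begin{gathered}
\dot c=-d^Tq,\qquad \dot q=cd-w\times q,\qquad \dot p=d^Tg,\qquad \dot g=-pd-w\times g,\\
\dot h_i=-w\times h_i-d\times\bar b_i .
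\end{gathered}
\end{equation}
Take $f=cq+\beta pg$, $G=4f$ and $\lambda=2/N$. After division by $4$, inequality \eqref{eq:diss} reads $\mathcal I\le(\Lambda^2-N^2)|h|^2$, where
\[
\mathcal I=|\dot h|^2+\gamma|d|^2+\mu N|f|^2-N^2|h|^2-2d^T\dot f .
\]
Write $T_1=d^T\frac{d}{dt}(cq)$ and $T_2=d^T\frac{d}{dt}(pg)$. Since $N^2=\Omega^2+\mu N(1+\beta)$,
\begin{equation}\label{eq:split}
\mathcal I=\big[|\dot h|^2-2T_1-2T_2-\Omega^2|h|^2\big]+\gamma\big[2T_2+|d|^2\big]-\mu N\big[(1+\beta)|h|^2-|f|^2\big].
\end{equation}

\emph{Coordinates.} By \eqref{eq:odes}, expression \eqref{eq:split} is algebraic in the current values, so we fix a time. Write $c=\cos\theta$ and $s=|q|=\sin\theta$ with $\theta\in[0,\pi]$. Let $M$ be the rotation by $\theta$ about $q/s$, or about any axis if $s=0$. Then $R^TR'=M^2$, and the vectors $a_i=M^{-1}b_i=Mb_i'$ are orthonormal.

Choose direct orthonormal coordinates in which the axis of $M$ is $(1,0,0)$ and $a_3=(n_1,n_2,0)$ with $n_2\ge0$. Subscripts on $w$ and $d$ refer to these coordinates. We have $b_3=(n_1,cn_2,sn_2)$ and
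\[
p=sn_1,\qquad g=(cn_1,n_2,0),\qquad h_i=-q\times a_i,\qquad \bar b_i=\operatorname{diag}(1,c,c)\,a_i .
\]
In particular $\dot p=cn_1d_1+n_2d_2$. Introduce the scalars
\[
\rho=sn_2,\quad u=sw_2+cd_3,\quad z=n_2d_1-cn_1d_2,\quad Z=pw_3+z,\quad x=sn_2d_3-cn_2w_2-n_1w_1 .
\]
Note that $s^2=p^2+\rho^2$ and $|x|\le\sqrt W\le\Omega$. From $c^2n_1^2+n_2^2=1-p^2$ we get
\begin{equation}\label{eq:zp}
z^2+\dot p^2=(1-p^2)(d_1^2+d_2^2),\qquad sd_1=cp\,\dot p+\rho z+sp^2d_1 .
\end{equation}
Both $h_i$ and $\dot h_i$ are linear in $a_i$. To compute $|h|^2$ and $|\dot h|^2$, we may therefore replace $a_1,a_2$ by the orthonormal basis $(-n_2,n_1,0)$, $(0,0,1)$ of their plane. This gives
\[
\begin{aligned}
h_1&=(0,0,-p), & -\dot h_1&=(-n_1u,\ pw_1-n_2d_3,\ \dot p),\\
h_2&=(0,s,0), & -\dot h_2&=(cd_2-sw_3,\ -cd_1,\ sw_1).
\end{aligned}
\]
Thus $|h|^2=s^2+p^2$, and the stated bounds on $G$ and $\dot G$ follow from \eqref{eq:odes} and \eqref{eq:basic}. Equations \eqref{eq:odes} also give
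\[
T_1=-s^2d_1^2+c^2|d|^2+cs(w_2d_3-w_3d_2),\qquad
T_2=\dot p^2-p^2|d|^2+pw_3z+pd_3(cn_1w_2-n_2w_1).
\]

\emph{Three identities.} We claim that
\begin{align}
|\dot h|^2-2T_1-2T_2&=W|h|^2-u^2-Z^2+2s^2d_1^2-2\dot p^2,\label{eq:id1}\\
2T_2+|d|^2&=3\dot p^2+2Zz-z^2-p^2(d_1^2+d_2^2)+2d_3(cu+\rho x)-d_3^2,\label{eq:id2}\\
(1+\beta)|h|^2-|f|^2&=\beta\rho^2+(1-\beta^2)p^2+(s^2+\beta p^2)^2 .\label{eq:id3}
\end{align}
Using the first relation in \eqref{eq:zp}, both sides of \eqref{eq:id1} expand to
\[
\begin{aligned}
&(s^2+p^2)w_1^2+p^2w_2^2-2cs\,w_2d_3+(s^2+p^2-c^2)d_3^2\\
&\qquad+s^2w_3^2-2pw_3z-\dot p^2+2s^2d_1^2+(2p^2-c^2)(d_1^2+d_2^2).
\end{aligned}
\]
Identity \eqref{eq:id2} follows from the same relation and from $cu+\rho x=(1-p^2)d_3+p(cn_1w_2-n_2w_1)$. Identity \eqref{eq:id3} follows from $|f|^2=c^2s^2+2\beta c^2p^2+\beta^2p^2(1-p^2)$.

\emph{Conclusion.} Insert \eqref{eq:id1}--\eqref{eq:id3} in \eqref{eq:split}. Use $W\le\Omega^2$, $|x|\le\beta N$, $2-3\gamma\ge1$, and
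\[
-Z^2+2\gamma Zz\le\gamma^2z^2,\qquad -u^2+2\gamma cd_3u\le\gamma^2d_3^2,\qquad (s^2+\beta p^2)^2\ge4\beta p^4 .
\]
The result is
\begin{equation}\label{eq:key}
\mathcal I\le2s^2d_1^2-\Sigma,\qquad \Sigma=\dot p^2+\gamma\beta D^2+4\mu\Omega p^4,\qquad D=\big(z^2+(N\rho-|d_3|)^2\big)^{1/2}.
\end{equation}
Since $\Sigma\ge0$ and $s^2d_1^2\le\min(B,\Omega)^2|h|^2$, this proves (C2).

In case (C1), we have $z^2+d_3^2\le|d|^2\le B^2$, and hence
\[
|N\rho z|=\big|z(N\rho-|d_3|)+|d_3|z\big|\le BD .
\]
As $|cp|\le1/2$, the second relation in \eqref{eq:zp} yields $|sd_1|\le\frac12|\dot p|+\frac BND+Bp^2$. Since $\gamma\beta N^2=\mu\Omega$, the Cauchy--Schwarz inequality gives
\[
s^2d_1^2\le\Big(\frac14+\frac{B^2}{\mu\Omega}+\frac{B^2}{4\mu\Omega}\Big)\Sigma\le\frac\Sigma2 .
\]
Thus $\mathcal I\le0$ by \eqref{eq:key}.
\end{proof}

Integrating \eqref{eq:diss} against a slowly varying weight gives a global stability estimate.

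\begin{prop}\label{prop:stab}
In any of the cases (C1)--(C3), let $\nu>\Lambda$. There is $\sigma\in(0,1]$ with the following property. Let $\chi\in L^2(\R,\mathbb C)$ have spectrum in $[-\sigma,\sigma]$ and satisfy $|\dot\chi|\le\sigma|\chi|$. Then, for every admissible pair on $\R$ and all $\tilde v\in\mathcal H_\nu$, $\tilde\eta\in\mathcal L_\mu$,
\[
\|\chi\Delta\|+\|\chi\dot\Delta\|+\|\chi\tilde\eta\|\le CE,\qquad E=\|\chi(\Delta-\tilde v)\|+\|\chi(\delta-\tilde\eta)\| .
\]
\end{prop}

\begin{proof}
Let $\sigma\le\min(1,\nu/4)$. The constants in this proof do not depend on $\sigma$. Put $x_0=\|\chi\Delta\|$ and $x_1=\|\chi\dot\Delta\|$.

The function $\chi\tilde v$ has no spectrum in $(-\nu+\sigma,\nu-\sigma)$, so the part of $\chi\Delta$ in this band has norm at most $E$. By Plancherel's identity, the remaining part has norm at most $\|\frac d{dt}(\chi\Delta)\|/(\nu-\sigma)\le(x_1+\sigma x_0)/(\nu-\sigma)$. Hence
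\begin{equation}\label{eq:high}
(\nu-2\sigma)x_0\le x_1+\nu E .
\end{equation}
By \eqref{eq:basic} and Proposition~\ref{prop:diss}, the norms of $\chi\Delta$, $\chi\delta$, $\chi\tilde\eta$, $\chi G$ and $\chi\dot G$ are all at most $C(x_1+E)$.

Next, $\chi\dot G=\frac d{dt}(\chi G)-\dot\chi G$, and $\chi\tilde\eta$ has spectrum in $[-\mu-\sigma,\mu+\sigma]$. Therefore
\[
\begin{aligned}
\int|\chi|^2\delta^T\dot G\,dt&\le E\|\chi\dot G\|+(\mu+2\sigma)\|\chi\tilde\eta\|\,\|\chi G\|\\
&\le\mu\|\chi\delta\|\,\|\chi G\|+C\sigma x_1^2+CE(x_1+E).
\end{aligned}
\]
Multiply \eqref{eq:diss} by $|\chi|^2$ and integrate. The second term on its left absorbs $\mu\|\chi\delta\|\|\chi G\|$. With \eqref{eq:high}, we obtain
\[
x_1^2\le\Big(\frac{\Lambda^2}{(\nu-2\sigma)^2}+C\sigma\Big)x_1^2+CE(x_1+E).
\]
Fix $\sigma$ so small that the bracket is less than $1$. Then $x_1\le CE$, and the claim follows.
\end{proof}

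\subsection{A causal estimator}

The next step is to pass from weighted estimates on the whole line to the right endpoint of a finite record.

\begin{prop}\label{prop:window}
In any of the cases (C1)--(C3), let $\nu>\Lambda$. There is $\alpha>0$ with the following property. Suppose that two scenarios on $[0,T]$ produce the same measurements and that $\varepsilon\le e^{-T}$. Then, with $V=1+\|v\|_\infty+\|v'\|_\infty$,
\[
|R'(T)-R(T)|+\sup_{T/2\le t\le(1+\alpha)T}|\eta'(t)-\eta(t)|\le CVe^{-\alpha T}.
\]
\end{prop}

\begin{proof}
Extend both motions to $\R$ by keeping them at rest outside $[0,T]$. The pair is admissible by Assumptions~\ref{as:1} and~\ref{as:3}. Put $\tilde v=v-v'$ and $\tilde\eta=\eta-\eta'$. By \eqref{eq:meas}, the quantity $|\Delta-\tilde v|+|\delta-\tilde\eta|$ is at most $C\varepsilon$ on $[0,T]$. It is at most $CV$ elsewhere.

The function
\[
\phi(x)=\frac{\sin(x+\jj)}{(x+\jj)\sinh1}
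\]
has spectrum in $[-1,1]$ and $\phi(0)=1$. For real $x$ it satisfies
\[
|\phi(x)|^2=\frac{1+\sin^2x/\sinh^21}{1+x^2}\le\min\Big(1,\frac2{1+x^2}\Big),\qquad \Big|\frac{d\phi}{dx}\Big|\le(\coth1+1)|\phi|\le3|\phi| .
\]
Fix $t_0\in[0,T]$, and put $\ell=\min(t_0,T-t_0)$ and $k=\lfloor\sigma\ell/9\rfloor$. If $k\ge1$, the weight
\[
\chi(t)=\phi\Big(\frac{\sigma(t-t_0)}{3k}\Big)^k
\]
satisfies the hypotheses of Proposition~\ref{prop:stab}, and $\|\chi\|^2\le Ck$. Outside $[0,T]$ the argument of $\phi$ has modulus at least $3$, so the integral of $|\chi|^2$ there is at most $Ck5^{-k}$. Since $\varepsilon^2\le e^{-2T}\le5^{-k}$, we get $E^2\le CV^2k5^{-k}$.

Apply the inequality $|F(t_0)|^2\le\|F\|\|\dot F\|$ to $F=\chi\Delta$ and to the band-limited function $F=\chi\tilde\eta$. Proposition~\ref{prop:stab} shows that, for a constant $a>0$,
\begin{equation}\label{eq:interior}
|\Delta(t_0)|+|\tilde\eta(t_0)|\le CVe^{-a\min(t_0,T-t_0)} .
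\end{equation}
After enlarging $C$, this also holds when $k=0$, and $C\ge2B$.

Now apply Lemma~\ref{lem:cont}, with $L=T/2$, to each component of $\tilde\eta(T+\cdot)/(CV)$. It gives $|\tilde\eta|\le CVe^{-a\vartheta T/4}$ on $[T/2,T+\vartheta T/2]$. Finally, by \eqref{eq:basic},
\[
|\Delta(T)|\le|\Delta(T/2)|+\sqrt2\int_{T/2}^T(|\tilde\eta|+2\varepsilon)\,dt .
\]
Together with \eqref{eq:interior}, this proves the claim for any positive $\alpha<\min(\vartheta/2,a\vartheta/4)$.
\end{proof}

The estimator is defined as follows. At time $t$, let $T=\min(t,\log^+(1/\varepsilon))$, so that $T=t$ if $\varepsilon=0$. Among the scenarios on $[t-T,t]$ that reproduce the measurements, select one, $(R',\eta',v',\xi')$, for which $\|v'\|_\infty$ is within $1$ of its infimum. Output
\begin{equation}\label{eq:est}
\hat R(t)=R'(t),\qquad \hat\eta(t)=\eta'(t).
\end{equation}
This rule needs neither an initial guess nor a bound on the vibration.

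\begin{thm}\label{thm:main}
Consider system \eqref{eq:kin}--\eqref{eq:meas} under Assumptions~\ref{as:1}--\ref{as:3}.

$(1)$ Let $m=2$, $2\mu\le\Omega$ and $0<5B^2\le\mu\Omega$. The system is reconstructible if and only if $\nu>\Omega+\mu$.

$(2)$ Let $m=2$, $2\mu\le\Omega$ and $B\ge0$. The system is reconstructible if $\nu^2>(\Omega+\mu)^2+2\min(B,\Omega)^2$.

$(3)$ Let $m=3$ and $\mu,B\ge0$. The system is reconstructible if $\nu>\Omega+\mu$. For a constant bias, $\mu=0$, this condition is also necessary.

Under each sufficient condition, the estimator \eqref{eq:est} satisfies \eqref{eq:rec}.
\end{thm}

\begin{proof}
The true scenario is a candidate, so the selection is possible and $\|v'\|_\infty\le1+\|v\|_\infty$. If $T>0$, then $\varepsilon\le e^{-T}$. Proposition~\ref{prop:window}, shifted in time, bounds the error by $C(1+\|v\|_\infty)e^{-\alpha T}$. The same bound is trivial for $T=0$. Since $e^{-\alpha T}\le e^{-\alpha t}+\varepsilon^\alpha$, we obtain \eqref{eq:rec}. The two necessity statements are proved in Section~\ref{sec:sharp}.
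\end{proof}

\begin{rem}
Take $\Omega=10$~rad/s and $\mu=0.1$~rad/s. Item (1) then covers drifts up to $0.44$~rad/s, and the threshold is $10.1$~rad/s, about $1.6$~Hz. For two sensors and a constant bias, item (2) and Section~\ref{sec:sharp} only locate the threshold between $\Omega$ and $(\Omega^2+2B^2)^{1/2}$. With $B=0.1$~rad/s, it lies between $10$ and $10.001$~rad/s.
\end{rem}

\subsection{Iterated linear complementary filters}

With a wider gap, the selection step can be replaced by explicit filtering. In this subsection $m=2$, $\varepsilon=0$, and the measurements are available on all of $\R$.

Fix a real even Schwartz function $\psi$ whose Fourier transform equals $1$ on $[-\frac12,\frac12]$ and is supported in $(-1,1)$. Put $\Psi(t)=\mathbf 1_{t>0}-\int_{-\infty}^t\psi$. Let $H_1,H_2,H_3$ be the convolutions with $\nu\psi(\nu t)$, $\Psi(\nu t)$ and $2N\psi(2Nt)$. Then, with $s$ now standing for $d/dt$,
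\[
H_1+sH_2=1,\qquad H_1v=0,\qquad H_3\eta=\eta .
\]
For a pair of vector signals $x=(x_1,x_2)$, put $x_3=x_1\times x_2$ and $\mathcal W(x)=\frac12\sum_{i=1}^3\dot x_i\times x_i$. By \eqref{eq:kin}, $\mathcal W(b)=\omega$. Let $\sat_r$ be the projection onto the ball of radius $r$. Starting from $\hat b_i^0=H_1y_i$, iterate
\begin{equation}\label{eq:iter}
\begin{cases}
\hat\omega^k=\sat_\Omega\big[(1-H_3)\omega_m+H_3\mathcal W(\hat b^k)\big],\\[2pt]
\hat b_i^{k+1}=H_1y_i-H_2\big[\hat\omega^k\times\sat_1\hat b_i^k\big],\quad i=1,2 .
\end{cases}
\end{equation}
The first line is a complementary filter for the angular velocity. The second is one for the vectors, with filtered signals in the nonlinear term, as in the passive form of \cite{Benziane}.

\begin{prop}\label{prop:iter}
There is $K\ge1$, depending only on $\psi$, such that if $\nu>KN$, then $\|\hat b^k-b\|_\infty\le(KN/\nu)^{k+1}$ for all $k\ge0$, whatever the amplitudes of the vibration and the drift.
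\end{prop}

\begin{proof}
Here $C$ depends only on $\psi$, and $\nu\ge N$. On $L^\infty$, the operators $H_1$, $H_3$ and $sH_2$ have norm at most $C$. The norm of $H_2$ is at most $C/\nu$, and that of $sH_3$ is at most $CN$. Since $H_1y_i=H_1b_i$, all iterates satisfy $|\hat b_i^k|\le C$ and $|\frac d{dt}\hat b_i^k|\le C\Omega$, for $i=1,2,3$.

Put $\tilde b_i=\hat b_i^k-b_i$ and $E_k=\|\hat b^k-b\|_\infty$. Then $|\tilde b_3|\le CE_k$, and
\[
\dot{\hat b}{}_i^k\times\hat b_i^k-\dot b_i\times b_i=\tfrac d{dt}(\tilde b_i\times b_i)+(\dot{\hat b}{}_i^k+\dot b_i)\times\tilde b_i .
\]
The argument of $\sat_\Omega$ equals $\omega+H_3(\mathcal W(\hat b^k)-\mathcal W(b))$, and projections are nonexpansive. Hence $\|\hat\omega^k-\omega\|_\infty\le CNE_k$. Subtracting $b_i=H_1b_i-H_2(\omega\times b_i)$ from \eqref{eq:iter} gives $E_{k+1}\le C(N/\nu)E_k$. The same identity gives $E_0\le C\Omega/\nu$.
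\end{proof}

The TRIAD algorithm recovers $R$ from the limit of \eqref{eq:iter}. The kernels are two-sided, so this iteration is a smoother.

\section{Attitude Tracking under Vibration and Drift}

\subsection{Controller design}

Let $\varepsilon=0$, and let the body obey
\begin{equation}\label{eq:dyn}
J\dot\omega=-S(\omega)J\omega+\tau
\end{equation}
with a known inertia matrix $J$. The controller must now enforce Assumption~\ref{as:1} itself. Let the reference satisfy $\dot R_d=R_dS(\omega_d)$, with $\dot\omega_d$ continuous and bounded and
\begin{equation}\label{eq:ref}
\|\omega_d\|_\infty<\Omega-2B .
\end{equation}
Choose $T_0>0$ and a smooth function $\varphi:[0,T_0]\to[0,1]$, equal to $1$ near $0$ and to $0$ near $T_0$, such that
\[
\varpi:=\Omega-2B-\|\omega_d\|_\infty-\pi\|\dot\varphi\|_\infty>0 .
\]
At each time $t_l=lT_0$, run the estimator \eqref{eq:est}. Let $\hat R_l$ be its attitude output and $\hat\eta_l(\cdot)$ the drift of the selected scenario, which is defined on all of $\R$. Choose $x_l$ with $|x_l|\le\pi$ and $e^{S(x_l)}=\hat R_lR_d^T(t_l)$. On $[t_l,t_{l+1})$, define
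\[
R_c(t)=e^{\varphi(t-t_l)S(x_l)}R_d(t),\qquad \omega_c=\omega_d+\dot\varphi(t-t_l)R_d^Tx_l,\qquad \hat\omega=\omega_m-\hat\eta_l .
\]
The path $R_c$ leads from $\hat R_l$ to the reference and has angular velocity $\omega_c$. Apply the torque
\begin{equation}\label{eq:ctrl}
\tau=S(\hat\omega)J\hat\omega+J\dot\omega_c-kJ(\hat\omega-\omega_c).
\end{equation}
Write $\tau_d=S(\omega_d)J\omega_d+J\dot\omega_d$ for the torque of exact tracking.

\begin{thm}\label{thm:control}
In any of the cases (C1)--(C3), let $\nu>\Lambda$ and $\varepsilon=0$, and take a reference as above, satisfying \eqref{eq:ref}. For every sufficiently large gain $k$ there are $C',\alpha'>0$ with the following property. For every $R(0)\in SO(3)$, every $|\omega(0)|\le\Omega$ and all $v,\eta$ satisfying Assumption~\ref{as:2}, the closed loop \eqref{eq:dyn}, \eqref{eq:ctrl} satisfies $|\omega|\le\Omega$ and
\[
|R-R_d|+|\omega-\omega_d|+|\tau-\tau_d|\le C'(1+\|v\|_\infty)e^{-\alpha't},\qquad t\ge0 .
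\]
\end{thm}

\begin{proof}
The signal $\omega_c$ is continuous, and $|\dot\omega_c|$ has a bound $C_1$ independent of the data. Put $\tilde\eta=\eta-\hat\eta_l$ on $[t_l,t_{l+1})$, so that $|\tilde\eta|\le2B$ and $\hat\omega=\omega+\tilde\eta$. The closed loop is
\begin{equation}\label{eq:loop}
\dot\omega-\dot\omega_c=-k(\omega-\omega_c+\tilde\eta)+\Gamma,\qquad \Gamma=J^{-1}\big(S(\hat\omega)J\hat\omega-S(\omega)J\omega\big).
\end{equation}
While $|\omega|\le\Omega$, we have $|\Gamma|\le C_2|\tilde\eta|$ with $C_2$ independent of $k$. On the sphere $|\omega|=\Omega$,
\[
\omega^T\dot\omega\le\Omega\,(C_1+2BC_2-k\varpi),
\]
which is negative for large $k$. By induction on $l$, the solution exists, satisfies $|\omega|\le\Omega$, and is a scenario on $[0,t_l]$. In particular, each selection is possible.

Call a quantity \emph{decaying} if it is bounded by a constant times $(1+\|v\|_\infty)e^{-\alpha't}$ for some $\alpha'>0$, uniformly over the initial conditions and sensor errors. For $l\ge1/\alpha$ we have $t_{l+1}\le(1+\alpha)t_l$. Proposition~\ref{prop:window} therefore shows that $\tilde\eta$ and $\hat R_l-R(t_l)$ are decaying. By \eqref{eq:loop}, so is $\omega-\omega_c$.

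On each sampling interval, $\frac d{dt}|R-R_c|\le\sqrt2|\omega-\omega_c|$ and $R_c(t_l)=\hat R_l$. Hence $R-R_c$ is decaying. Since $R_c=R_d$ just before $t_{l+1}$, the error $R(t_{l+1})-R_d(t_{l+1})$ is decaying, and so is $x_{l+1}$. Finally, $R_c-R_d$, $\omega_c-\omega_d$ and $\dot\omega_c-\dot\omega_d$ are bounded by a constant times $|x_l|$. The three estimates follow.
\end{proof}

\begin{rem}
The choice of $x_l$ is discontinuous in the data. Convergence from every attitude is therefore compatible with the obstruction to continuous global feedback \cite{Bhat}.
\end{rem}

\section{Sharpness of the Thresholds}\label{sec:sharp}

This section completes the proof of Theorem~\ref{thm:main} by exhibiting motions that no estimator can tell apart.

\subsection{Steady spin}

Let $\nu\le\Omega$ and $R^\pm(t)=R_z(\nu t\pm\pi/2)$. Both motions have $\omega=\nu e_3$ and $b_3=e_3$, and $b_1^\pm,b_2^\pm$ are sinusoids of frequency $\nu$. Take $\eta=0$, $\xi=0$ and $v_i^\pm=-b_i^\pm$ for $i=1,2$, with $v_3=0$ if $m=3$. The measurements coincide, while the attitudes stay half a turn apart. Thus $\nu>\Omega$ is necessary for all $m$, $\mu$ and $B$. This proves necessity in item (3).

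\subsection{Coning}

Let $m=2$ and $\mu,B>0$. For $\mu\le\nu'<N$ and a small $\theta>0$, consider
\[
R^\pm(t)=R_z(\nu't)\,R_x(\pm\theta)\,R_z(-\mu t).
\]
These attitudes differ by a rotation of angle $2\theta$ at all times. Their angular velocities are
\[
\omega^\pm=(\nu'\cos\theta-\mu)e_3\pm\nu'\sin\theta\,R_z(\mu t)e_2,\qquad |\omega^\pm|^2\le(\nu'-\mu)^2+\mu\nu'\theta^2 .
\]
For $i=1,2$, the only part of $b_i^\pm=R_z(\mu t)R_x(\mp\theta)R_z(-\nu't)e_i$ that depends on the sign is $\mp\sin\theta\,k_i(t)e_3$, where $k_1=-\sin\nu't$ and $k_2=\cos\nu't$. The errors
\begin{equation}\label{eq:twin}
\eta^\pm=\mp\nu'\sin\theta\,R_z(\mu t)e_2\in\mathcal L_\mu,\qquad v_i^\pm=\pm\sin\theta\,k_i(t)e_3\in\mathcal H_{\nu'}
\end{equation}
therefore make all measurements coincide.

If $\nu<N$, take $\nu'=\max(\nu,\mu)$. For small $\theta$, both scenarios satisfy the assumptions with $\varepsilon=0$. No estimator, causal or not, converges on both.

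If $\nu=N$, take $\nu'=\nu-\theta$. For small $\theta$ we still have $|\omega^\pm|\le\Omega$ and $|\eta^\pm|\le B$. Suppose that \eqref{eq:rec} holds, and fix an integer $n>2/\alpha$. The signal
\[
F(t)=e^{\jj\nu t}\sum_{l=0}^{n-1}(1-e^{\jj\theta t})^l
\]
belongs to $\mathcal H_\nu$, is bounded by $2^n$, and satisfies $|F(t)-e^{\jj\nu't}|=|1-e^{\jj\theta t}|^n\le|\theta t|^n$.

In \eqref{eq:twin}, replace $k_1,k_2$ by $-\operatorname{Im}F,\operatorname{Re}F$. On $[0,\theta^{-1/2}]$, put the difference into the residual noise, and set that noise to zero afterwards. We obtain two scenarios with $\varepsilon=\theta^{n/2}$ and identical measurements up to time $\theta^{-1/2}$. At that time, \eqref{eq:rec} forces
\[
\theta\le C_n\big(e^{-\alpha/\sqrt\theta}+\theta^{n\alpha/2}\big),
\]
with $C_n$ independent of $\theta$. This fails as $\theta\to0$, which proves necessity in item (1).

\section{Conclusions}

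Complementary spectra can determine a rotation exactly, but the required gap depends on the rotation rate. For two vector sensors and a drift with $2\mu\le\Omega$ and $0<5B^2\le\mu\Omega$, robust exponential reconstruction is possible precisely when the vibration lies above $\Omega+\mu$. For three sensors and a constant bias, the threshold is $\Omega$. The amplitude of the vibration enters the error bound only as a factor and does not affect these thresholds. The same conditions give exact tracking of references that satisfy the hypotheses of Theorem~\ref{thm:control}.

We have not determined the exact threshold for two sensors outside case (C1), or for three sensors with $\mu>0$. The constants in \eqref{eq:rec} have not been optimized, and no claim is made about the cost of the selection in \eqref{eq:est}. A recursive implementation that approaches the threshold remains to be found.

\appendices
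\section{Proof of Lemma \ref{lem:cont}}

We use the following classical fact (\cite[Ch.~6]{Boas}, \cite[Ch.~III]{Koosis}). A nonzero scalar $f\in\mathcal L_\mu$ extends to an entire function of exponential type at most $\mu$, and for $y=\operatorname{Im}z\ne0$,
\[
\log|f(z)|\le\mu|y|+\frac{|y|}\pi\int_\R\frac{\log|f(t)|}{|z-t|^2}\,dt .
\]
Define $\vartheta$ by $\log\frac1{2\vartheta}=1+\pi(1+\mu/a)$, and put $r=2\vartheta L$. For $|z|\le r$, the hypotheses give
\[
\log|f(z)|\le\mu|y|-\frac{a|y|}\pi\int_0^L\frac{t\,dt}{(r+t)^2}\le\mu|y|-\frac{a|y|}\pi\Big(\log\frac Lr-1\Big)=-a|y| .
\]
Let $t$ be real with $|t|\le\vartheta L$. The function $\log|f|$ is subharmonic, so $\log|f(t)|$ is at most its mean over the circle of centre $t$ and radius $\vartheta L$. This mean is at most $-\frac2\pi a\vartheta L\le-a\vartheta L/2$. On $[-L,-\vartheta L]$, the required bound follows directly from the hypothesis. \hfill$\square$

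\begin{thebibliography}{99}
\bibitem{Higgins} W.~T. Higgins, ``A comparison of complementary and Kalman filtering,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol.~11, no.~3, 1975.
\bibitem{Mahony} R.~Mahony, T.~Hamel, and J.-M. Pflimlin, ``Nonlinear complementary filters on the special orthogonal group,'' \emph{IEEE Trans. Autom. Control}, vol.~53, no.~5, 2008.
\bibitem{Batista} P.~Batista, C.~Silvestre, and P.~Oliveira, ``Globally exponentially stable cascade observers for attitude estimation,'' \emph{Control Eng. Pract.}, vol.~20, no.~2, 2012.
\bibitem{Martin} P.~Martin and I.~Sarras, ``A global observer for attitude and gyro biases from vector measurements,'' arXiv:1604.03714, 2016.
\bibitem{Benziane} L.~Benziane, A.~El Hadri, A.~Seba, A.~Benallegue, and Y.~Chitour, ``Attitude estimation and control using linear-like complementary filters: Theory and experiment,'' arXiv:1503.02718, 2015.
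\bibitem{Shuster} M.~D. Shuster and S.~D. Oh, ``Three-axis attitude determination from vector observations,'' \emph{J. Guid. Control}, vol.~4, no.~1, 1981.
\bibitem{Zlotnik} D.~E. Zlotnik and J.~R. Forbes, ``Higher-order nonlinear complementary filtering on Lie groups,'' arXiv:1804.02414, 2018.
\bibitem{Melis} A.~Melis, T.~Bouazza, H.~Alnahhal, S.~Benahmed, S.~Berkane, and T.~Hamel, ``Scalar-measurement attitude estimation on SO(3) with bias compensation,'' arXiv:2603.02478, 2026.
\bibitem{Berkane} S.~Berkane and A.~Tayebi, ``On the design of attitude observers on the special orthogonal group SO(3),'' arXiv:1606.06208, 2016.
\bibitem{Laidig} D.~Laidig and T.~Seel, ``VQF: Highly accurate IMU orientation estimation with bias estimation and magnetic disturbance rejection,'' \emph{Inf. Fusion}, vol.~91, 2023.
\bibitem{Carson} J.~R. Carson, ``Notes on the theory of modulation,'' \emph{Proc. IRE}, vol.~10, no.~1, 1922.
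\bibitem{Landau} H.~J. Landau and W.~L. Miranker, ``The recovery of distorted band-limited signals,'' \emph{J. Math. Anal. Appl.}, vol.~2, 1961.
\bibitem{Logan} B.~F. Logan, ``Properties of high-pass signals,'' doctoral thesis, Columbia University, 1965.
\bibitem{Koosis} P.~Koosis, \emph{The Logarithmic Integral I}. Cambridge University Press, 1988.
\bibitem{Schweppe} F.~C. Schweppe, ``Recursive state estimation: Unknown but bounded errors and system inputs,'' \emph{IEEE Trans. Autom. Control}, vol.~13, no.~1, 1968.
\bibitem{Rao} C.~V. Rao, J.~B. Rawlings, and D.~Q. Mayne, ``Constrained state estimation for nonlinear discrete-time systems: Stability and moving horizon approximations,'' \emph{IEEE Trans. Autom. Control}, vol.~48, no.~2, 2003.
\bibitem{Bhat} S.~P. Bhat and D.~S. Bernstein, ``A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon,'' \emph{Syst. Control Lett.}, vol.~39, no.~1, 2000.
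\bibitem{Boas} R.~P. Boas, \emph{Entire Functions}. Academic Press, 1954.
\end{thebibliography}

\end{document}
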